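\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Convergence Proof for Smoothing Gradient Recovery in Frequency-Resolved Optical Gating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency-resolved optical gating (FROG) encodes an ultrashort pulse in a table of phaseless quartic measurements. Pinilla, Bendory, Eldar and Arguello recover the pulse by a block stochastic gradient algorithm with a constant step size and an adaptive smoothing parameter. Their theorem states that, near a generic bandlimited pulse, both the smoothing parameter and the gradient tend to zero. We give a short, self-contained proof in two steps. First, the same minibatch is drawn arbitrarily many times in a row, which forces the smoothing parameter to zero. Then, a weighted sum of the squared distance to the solution set and the squared smoothing parameter contracts in expectation. No convergence theorem for stochastic gradients and no uniqueness theorem for FROG is used. The same argument shows that the convergence is almost sure and geometric.
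\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hase} retrieval asks for a signal when only the magnitudes of some transform of it are available. In ultrafast optics the problem appears in frequency-resolved optical gating (FROG), where a pulse is multiplied by delayed copies of itself and the power spectrum of each product is recorded \cite{trebino}. These spectra form the \textit{FROG trace}. A generic pulse in a given band that covers at most half of the frequencies is determined by its trace, up to the symmetries of the problem \cite{bee}.

To compute the pulse, Pinilla, Bendory, Eldar and Arguello \cite{pbea} introduced a block stochastic gradient algorithm (BSGA) together with a local convergence theorem. An analogous theorem was later stated for radar waveforms \cite{radar}. The argument in \cite{pbea}, which is the only one we know for this result, bounds a Lipschitz constant and a variance through a long chain of explicit estimates, and then invokes \cite[Theorem 2.1]{ghadimi}. However, shortening these estimates would not give a complete proof. The Lipschitz bound blows up as the smoothing parameter vanishes, and for a constant step size the invoked theorem leaves a variance term that does not tend to zero.

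Later results work under other assumptions. For magnitudes of linear measurements, Melnyk \cite{melnyk} proves that the gradient vanishes almost surely when the smoothing is fixed and the step sizes decay. Liu \textit{et al.} \cite{liu} allow a constant step size, but they treat a fixed loss whose terms vanish simultaneously, and assume that it grows quadratically away from its minimizers. Recently, Pinilla \cite{convex} gave recovery conditions for a convex FROG program. There, a related nondegeneracy condition within the band is assumed and tested numerically.

In this paper we prove the theorem of \cite{pbea} directly. The idea is to use the test by which BSGA lowers its smoothing parameter, and to use it twice. During a long run of one minibatch the method is plain gradient descent, so the parameter must eventually be lowered. Once the parameter is small, it is either lowered again or dominated by the distance to the solution set, and this yields a contraction.

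Several ingredients are borrowed. The passage from quadratic growth to a contraction of the distance, and the exit estimate in Remark~\ref{rem:stay}, follow \cite{liu}. The reduction of the power spectrum to $2^N$ sign choices is taken from Jafari, Jones and Trebino \cite{rana}, and the resulting half-band ambiguity is discussed in \cite{convex}. Sard's theorem is applied to least-squares solution sets in \cite{cooper}, and a repeated minibatch is used, for a different purpose, in \cite{bauschke}. We prove everything that we need from these works. Beyond elementary analysis and probability, we rely only on Sard's theorem and the constant rank theorem.

Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:algorithm} states the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. The proof is given in the two appendices.

Signals are indexed by $\mathbb{Z}_N$. We write $\tilde{\z}[k]=\sum_n\z[n]e^{-2\pi ink/N}$ for the Fourier transform, $*$ for cyclic convolution, and $A+A'$ for the sumset of $A,A'\subseteq\mathbb{Z}_N$. The space $\mathbb{C}^N$ is regarded as a real Euclidean space, with inner product $\langle\bu,\z\rangle=\mathrm{Re}(\bu^H\z)$ and norm $\|\cdot\|$. Finally, $\nabla f=\partial f/\partial\overline{\z}$ is the Wirtinger gradient, so the derivative of a real function $f$ along $\bu$ is $2\langle\nabla f,\bu\rangle$.

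\section{Problem Formulation}
\label{sec:problem}

The theorem concerns the complete trace, in which every delay is recorded ($L=1$ in \cite{pbea}). For $j=(p,k)\in\mathbb{Z}_N^2$, let
\begin{equation*}
a_j(\z):=\sum_{n=0}^{N-1}\z[n]\z[n+p]e^{-2\pi ink/N}.
\end{equation*}
The trace of $\z$ is $F(\z):=(|a_j(\z)|^2)_j$. The unknown pulse is $\x$, and the measured amplitudes are $b_j:=|a_j(\x)|$.

\begin{definition}
A signal is \textit{$B$-bandlimited} if its Fourier transform is supported on $B$ cyclically consecutive frequencies. A property holds for \textit{almost all} such signals if, for each position of the band, it fails only on a Lebesgue null subset of the corresponding copy of $\mathbb{C}^B$.
\end{definition}

As in \cite{pbea}, the error of an estimate is measured on the trace:
\begin{equation*}
\dist(\x,\z):=\frac{\delta(\z)}{(\sum_jb_j^2)^{1/2}},\quad
\delta(\z)^2:=\sum_j\big(|a_j(\z)|-b_j\big)^2.
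\end{equation*}
We denote by $\cS:=\{\y\in\mathbb{C}^N:F(\y)=F(\x)\}$ the solution set, and by $D(\z)$ the Euclidean distance from $\z$ to $\cS$. For a smoothing parameter $\mu\ge0$, the objective is $h:=N^{-2}\sum_j\ell_j$, where
\begin{equation*}
\ell_j(\z,\mu):=\Big(\sqrt{|a_j(\z)|^2+\mu^2}-b_j\Big)^2.
\end{equation*}
In particular, $h(\z,0)=\delta(\z)^2/N^2$.

\section{Reconstruction Algorithm}
\label{sec:algorithm}

Fix $Q\in\{1,\dots,N^2\}$. A \textit{minibatch} is a set $\Gamma\subseteq\mathbb{Z}_N^2$ with $Q$ elements. Its loss $\ell_\Gamma:=\sum_{j\in\Gamma}\ell_j$ has gradient
\begin{equation}
\bd_\Gamma(\z,\mu)=\sum_{j\in\Gamma}\bigg(1-\frac{b_j}{\sqrt{|a_j(\z)|^2+\mu^2}}\bigg)\nabla|a_j|^2(\z),
\label{eq:d}
\end{equation}
where a fraction with zero denominator is read as zero. For a uniformly random minibatch, $\EE[\bd_\Gamma]=Q\nabla h$.

Algorithm~\ref{alg:bsga} lists the iterations of BSGA. The stopping tolerance is omitted because the theorem concerns the limit $t\to\infty$. The starting point is arbitrary, so the spectral initialization of \cite{pbea} is included.

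\begin{algorithm}[h]
\caption{The BSGA iterations of \cite{pbea}}
\label{alg:bsga}
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $\x^{(0)}\in\mathbb{C}^N$, $\mu^{(0)}\ge0$, $\alpha>0$ and $\gamma,\gamma_1\in(0,1)$.
\For{$t=0,1,2,\dots$}
\State Draw a minibatch $\Gamma_t$ uniformly, independently of the past.
\State $\bd^{(t)}=\bd_{\Gamma_t}(\x^{(t)},\mu^{(t)})$.
\State $\x^{(t+1)}=\x^{(t)}-\alpha\bd^{(t)}$.
\If{$\|\bd^{(t)}\|\ge\gamma\mu^{(t)}$}
\State $\mu^{(t+1)}=\mu^{(t)}$.
\Else
\State $\mu^{(t+1)}=\gamma_1\mu^{(t)}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $1\le B\le N/2$. For almost all $B$-bandlimited $\x$ and every sufficiently small $\rho>0$, there is $U>0$ with the following property. Run Algorithm~\ref{alg:bsga} with any $\alpha\in(0,2/U]$ and any choice of the other inputs. With probability one, if $\dist(\x,\x^{(t)})\le\rho$ for all large $t$, then
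\begin{equation}
\lim_{t\to\infty}\mu^{(t)}=0\quad\text{and}\quad
\lim_{t\to\infty}\big\|\nabla h(\x^{(t)},\mu^{(t)})\big\|=0,
\label{eq:claim}
\end{equation}
and both sequences decay geometrically.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The limits \eqref{eq:claim} are the assertion of \cite[Theorem 1]{pbea}. As in that paper, closeness of the iterates to $\x$ is a hypothesis, and the constants are chosen after $\x$ is fixed. Here closeness is needed only from some time on, and the iterates need not be bandlimited. Remark~\ref{rem:stay} gives conditions under which the hypothesis holds with high probability.

\section{Conclusion}
\label{sec:conclusion}

The local convergence of BSGA follows from a repeated minibatch and one contraction inequality. Bandlimitedness and genericity enter only through the error bound in Lemma~\ref{lem:error}. A natural next step is to find a quantitative form of that bound, and a counterpart for incomplete traces.

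\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

Let $\cJ:=\{\z\in\mathbb{C}^N:\dist(\x,\z)\le\rho\}$. We use three local estimates, whose constants do not depend on $\mu$.

\begin{lemma}
\label{lem:local}
For almost all $B$-bandlimited $\x$ and all small $\rho$, the set $\cJ$ is compact and there are constants $0<c\le1\le C$ such that the following hold for all $\z\in\cJ$, $\mu\ge0$ and $\Gamma$, with $\bd=\bd_\Gamma(\z,\mu)$ and $D=D(\z)$.
\begin{enumerate}
\item $\ell_\Gamma(\z-\alpha\bd,\mu)\le\ell_\Gamma(\z,\mu)-\alpha\|\bd\|^2$ if $0<\alpha\le1/C$.
\item $\|\bd\|\le C(D+\mu^2)$.
\item $\langle\EE[\bd],\z-\y\rangle\ge cD^2-C\mu^2D$, where $\y$ is a point of $\cS$ nearest to $\z$ and the expectation is over $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Take $U:=8C^2/c$. Then $\alpha\le1/C$ and $4\alpha^2C^2\le c\alpha\le1$.

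\medskip
\textit{Step 1: The smoothing parameter tends to zero.}
Fix one minibatch $\Gamma$. Almost surely, the independent draws contain arbitrarily long runs of $\Gamma$, starting arbitrarily late. Consider such a realization whose iterates eventually stay in $\cJ$, and suppose that $\mu^{(t)}\not\to0$. Then, for all large $t$, the parameter equals a constant $\mu>0$ and $\|\bd^{(t)}\|\ge\gamma\mu$. By 1), a late run of length $m$ decreases $\ell_\Gamma(\cdot,\mu)$ by at least $m\alpha\gamma^2\mu^2$. This is impossible for large $m$, since $\ell_\Gamma(\cdot,\mu)$ is bounded on $\cJ$.

\medskip
\textit{Step 2: Contraction.}
Consider one iteration from $(\z,\mu)$ with $\z\in\cJ$, and let $D_+$ and $\mu_+$ be the new distance and parameter. Expanding $D_+^2\le\|\z-\y-\alpha\bd\|^2$ and applying 2) and 3) gives
\begin{align}
\EE[D_+^2]&\le(1-2c\alpha)D^2+2\alpha C\mu^2D+2\alpha^2C^2(D^2+\mu^4)\nonumber\\
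&\le(1-c\alpha)D^2+\mu^4,
\label{eq:Dstep}
\end{align}
where we used $2\alpha C\mu^2D\le2\alpha^2C^2D^2+\mu^4/2$.

Suppose that $\mu\le\gamma/(2C)$. If the parameter is not lowered, then $\gamma\mu\le\|\bd\|\le CD+\gamma\mu/2$, so $\mu\le2CD/\gamma$. Thus, whether or not it is lowered,
\begin{equation}
\mu_+^2\le\gamma_1^2\mu^2+KD^2,\qquad K:=4C^2/\gamma^2.
\label{eq:mustep}
\end{equation}
Put $\Phi:=D^2+\lambda\mu^2$ with $\lambda:=c\alpha/(2K)$. Adding $\lambda$ times \eqref{eq:mustep} to \eqref{eq:Dstep} yields
\begin{equation*}
\EE[\Phi_+]\le(1-c\alpha/2)D^2+(\gamma_1^2+\mu^2/\lambda)\,\lambda\mu^2.
\end{equation*}
Hence there are $\mu_*>0$ and $q\in(0,1)$ such that
\begin{equation}
\EE[\Phi_+]\le q\Phi\quad\text{whenever }\z\in\cJ\text{ and }\mu\le\mu_*.
\label{eq:contract}
\end{equation}

To iterate this bound, let $\Phi_t$ be the value of $\Phi$ at time $t$, and fix an integer $t_0$. For $t\ge t_0$, let $A_t$ be the event that $\mu^{(t_0)}\le\mu_*$ and $\x^{(t_0)},\dots,\x^{(t)}\in\cJ$. These events decrease, $A_t$ is determined before $\Gamma_t$ is drawn, and $\mu^{(t)}$ never increases. Therefore \eqref{eq:contract} gives
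\begin{equation*}
\EE[\Phi_{t+1}\mathbf{1}_{A_{t+1}}]\le q\,\EE[\Phi_t\mathbf{1}_{A_t}].
\end{equation*}
For $\theta\in(q,1)$, the sum $\sum_t\theta^{-t}\Phi_t\mathbf{1}_{A_t}$ thus has finite mean, so $\Phi_t=o(\theta^t)$ almost surely on $\bigcap_tA_t$. By Step 1, almost every realization that eventually stays in $\cJ$ belongs to this intersection for some $t_0$. On it, $\mu^{(t)}$ and $D(\x^{(t)})$ decay geometrically. So does the gradient, since $\|\nabla h\|=\|\EE[\bd]\|/Q\le C(D+\mu^2)$ by 2). \hfill$\square$

\begin{remark}
\label{rem:stay}
Choose $\eta_0>0$ with $\{D<\eta_0\}\subseteq\cJ$. If $\mu^{(0)}\le\mu_*$, then by \eqref{eq:contract} the sequence $\Phi_t$, stopped at the first exit from $\cJ$, is a nonnegative supermartingale. At an exit its value is at least $\eta_0^2$. Hence all iterates stay in $\cJ$ with probability at least $1-\Phi_0/\eta_0^2$, which tends to one as $D(\x^{(0)})$ and $\mu^{(0)}$ tend to zero.
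\end{remark}

\section{Proof of Lemma \ref{lem:local}}
\label{app:lemma}

Let $\bs_\z:=|\tilde{\z}|^2$ be the power spectrum of $\z$. Fourier inversion gives $a_{p,k}(\z)=\frac1N\sum_m\tilde{\z}[m]\tilde{\z}[k-m]e^{2\pi imp/N}$, as in \cite{bee}. By Parseval's identity,
\begin{equation}
N\sum_p|a_{p,k}(\z)|^2=(\bs_\z*\bs_\z)[k].
\label{eq:marginal}
\end{equation}
Summing over $k$ gives $\sum_j|a_j(\z)|^2=N\|\z\|^4$, so $\cS$ and $\cJ$ are compact. As $\rho\to0$ the sets $\cJ$ decrease to $\cS$, and hence $\max_\cJ D\to0$. It therefore suffices to prove 1)--3) when $D(\z)$ is small. For 3) we need an error bound.

\begin{lemma}
\label{lem:error}
For almost all $B$-bandlimited $\x$, we have $D(\z)=O(\delta(\z))$ on a neighborhood of $\cS$ in $\mathbb{C}^N$.
\end{lemma}

\begin{proof}
Multiplication by $e^{2\pi imn/N}$ is an isometry that shifts the spectrum by $m$ and the frequency index of the trace by $2m$. We may thus assume that $\x$ lies in the space $\cV$ of signals with spectrum in $I:=\{0,\dots,B-1\}$. By compactness, it is enough to prove the bound near each $\y\in\cS$.

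\smallskip
\textit{a) The band of $\y$.}
By \eqref{eq:marginal}, $\bs_\y*\bs_\y=\bs_\x*\bs_\x$, so the Fourier transforms of $\bs_\y$ and $\bs_\x$ agree up to signs. That is, $\bs_\y=\be*\bs_\x$ for one of the $2^N$ vectors $\be$ with $\tilde{\be}\in\{\pm1\}^N$. For almost all $\x$, we have $\supp\bs_\x=I$, and none of the finitely many polynomials $\sum_{l\in I}\be[m-l]\,|\tilde{\x}[l]|^2$ vanishes at $\x$ unless all its coefficients are zero. Then $\supp\bs_\y=E+I$, where $E:=\supp\be$. Since power spectra are nonnegative, comparing the supports of the two autoconvolutions gives
\begin{equation*}
(E+E)+(I+I)=I+I.
\end{equation*}
The arc $I+I$ has $2B-1<N$ elements, so no nonzero shift maps it into itself. Hence $E+E=\{0\}$, that is, $E=\{m_0\}$ with $2m_0=0$. Shifting spectra by $m_0$ preserves $F$, $\delta$ and $D$, so we may assume that $\supp\tilde{\y}=I$.

\smallskip
\textit{b) Outside the band.}
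For $B\le m\le N-1$, take $l:=\min(B-1,N-1-m)\in I$. Then $k:=l+m$ lies outside $I+I$, so $b_{p,k}=0$ for all $p$, and \eqref{eq:marginal} gives
\begin{equation*}
|\tilde{\z}[l]|^2\,|\tilde{\z}[m]|^2\le N\delta(\z)^2.
\end{equation*}
For $\z$ near $\y$, the first factor is bounded away from zero. Hence the orthogonal projection $\bu$ of $\z$ onto $\cV$ satisfies $\|\z-\bu\|=O(\delta(\z))$. Since $F$ is smooth and $\|F(\z)-F(\y)\|=O(\delta(\z))$, we also have $\|F(\bu)-F(\y)\|=O(\delta(\z))$.

\smallskip
\textit{c) Inside the band.}
Let $r$ be the largest rank of the Jacobian of $F|_\cV$. Choose $r$ components of $F|_\cV$ that form a map $G:\cV\to\mathbb{R}^r$ of rank $r$ at some point. As $G$ is polynomial, it has rank $r$ outside a closed null set. There it is locally a projection in smooth coordinates, so preimages of null sets under $G$ are null. Sard's theorem states that the critical values of a smooth map form a null set \cite[Theorem 6.10]{lee}. Consequently, for almost all $\x$, the map $G$ has rank $r$ at every point of $G^{-1}(G(\x))$, and in particular at $\y$. By maximality of $r$, the rank of $F|_\cV$ is constant near $\y$.

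The constant rank theorem states that such a map is linear in suitable smooth coordinates around $\y$ and $F(\y)$ \cite[Theorem 4.12]{lee}. For a linear map, the distance to a level set is at most a constant times the residual. Coordinate changes are locally bi-Lipschitz, so $D(\bu)=O(\|F(\bu)-F(\y)\|)$. Together with b), this gives $D(\z)\le\|\z-\bu\|+D(\bu)=O(\delta(\z))$.
\end{proof}

We now verify the three estimates. Choose $\eta\in(0,1]$ so that $|a_j|\ge b_j/2$ for all $j$ on the compact set $\mathcal{T}:=\{D\le2\eta\}$. On $\mathcal{T}$, each fraction in \eqref{eq:d} either is identically zero or has denominator at least $b_j/2>0$. Hence $\bd_\Gamma$ and its first derivatives with respect to $\z$ and $\mu^2$ are bounded on $\mathcal{T}$ by some $M\ge1$, uniformly in $\mu\ge0$ and $\Gamma$. Set $C:=M/\eta$. Let $D=D(\z)\le\eta$, and let $\y\in\cS$ be nearest to $\z$.

\smallskip
1) For $\alpha\le1/C$, the segment from $\z$ to $\z-\alpha\bd$ lies in $\mathcal{T}$. By Taylor's formula, the increment of $\ell_\Gamma$ along it is at most $-2\alpha\|\bd\|^2+M\alpha^2\|\bd\|^2\le-\alpha\|\bd\|^2$.

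\smallskip
2) The point $\y$ minimizes $\ell_\Gamma(\cdot,0)$, so $\bd_\Gamma(\y,0)=0$. The mean value inequality gives $\|\bd\|\le M(D+\mu^2)$.

\smallskip
3) The function $h(\cdot,0)$ is smooth on a neighborhood of $\mathcal{T}$. Thus $g(\tau):=h(\y+\tau(\z-\y),0)$ satisfies $g(0)=g'(0)=0$ and $g'''=O(D^3)$ on $[0,1]$, uniformly in $\z$. Taylor's formula gives $g'(1)/2=g(1)+O(D^3)$, that is,
\begin{equation*}
\langle\nabla h(\z,0),\z-\y\rangle=\delta(\z)^2/N^2+O(D^3).
\end{equation*}
By Lemma~\ref{lem:error}, there is $c\in(0,1]$ such that the right-hand side is at least $cD^2$ whenever $D$ is small. Since $\|\EE[\bd]-Q\nabla h(\z,0)\|\le M\mu^2$ and $Q\ge1$, estimate 3) follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{trebino}
R.~Trebino, \emph{Frequency-Resolved Optical Gating: The Measurement of Ultrashort Laser Pulses}. Kluwer, 2002.

\bibitem{bee}
T.~Bendory, D.~Edidin, and Y.~C. Eldar, ``On signal reconstruction from FROG measurements,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~48, pp.~1030--1044, 2020.

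\bibitem{pbea}
S.~Pinilla, T.~Bendory, Y.~C. Eldar, and H.~Arguello, ``Frequency-resolved optical gating recovery via smoothing gradient,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~23, 2019; arXiv:1902.09447.

\bibitem{radar}
S.~Pinilla, K.~V. Mishra, B.~M. Sadler, and H.~Arguello, ``Phase retrieval for radar waveform design,'' arXiv:2201.11384, 2022.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\bibitem{melnyk}
O.~Melnyk, ``Stochastic Amplitude Flow for phase retrieval, its convergence and doppelg\"angers,'' arXiv:2212.04916, 2022.

\bibitem{liu}
C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A. Ma, ``Aiming towards the minimizers: fast convergence of SGD for overparametrized problems,'' arXiv:2306.02601, 2023.

\bibitem{convex}
S.~Pinilla, ``Convex phase retrieval for frequency-resolved optical gating,'' arXiv:2612.33739, 2026.

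\bibitem{rana}
R.~Jafari, T.~Jones, and R.~Trebino, ``100\% reliable algorithm for second-harmonic-generation frequency-resolved optical gating,'' arXiv:1811.01470, 2018.

\bibitem{cooper}
Y.~Cooper, ``The loss landscape of overparameterized neural networks,'' arXiv:1804.10200, 2018.

\bibitem{bauschke}
H.~H. Bauschke and T.~T. Tung, ``On the boundedness of the sequence generated by minibatch stochastic gradient descent,'' arXiv:2506.23303, 2025.

\bibitem{lee}
J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd~ed. Springer, 2013.

\end{thebibliography}

\end{document}
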